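\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Lpr}{\LL^{pr}}
\newcommand{\Lmag}{\LL^{mag}}
\newcommand{\AXpr}{\mathbf{C}^{pr}}
\newcommand{\AXmag}{\mathbf{C}^{mag}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\nul}{\nm{null}}
\newcommand{\Win}{\nm{Winner}}

\title{Axiomatizable Extensions of First-Order Conditional Logic:\\
Orders of Magnitude and Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

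\begin{abstract}
First-order probability logic cannot be axiomatized, while first-order conditional logic, which says only that certain conditional probabilities tend to 1, can. This paper locates the boundary between them. We consider all connectives defined by \emph{tests}: Boolean combinations of polynomial inequalities between probabilities and of statements that one polynomial is negligible compared to another. Adding a test lets us say that it holds in the limit, and also that it fails in the limit. We show that, under $\epsilon$-semantics, an extension by finitely many tests is recursively axiomatizable if and only if each test depends only on the \emph{orders of magnitude} of the probabilities. In every other case, validity is $\Pi^1_1$-complete. All the axiomatizable extensions lie in one logic, which can express irrelevance and which we axiomatize. We then show that the boundary disappears if ``negligible'' means smaller than every power of a fixed positive sequence decreasing to 0, as it does in cryptography. A single finitary system is then complete for all tests together. The results are for relational vocabularies without quantification over numbers. They cover subjective conditionals, and statistical conditionals that bind one variable.
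\end{abstract}

\section{Introduction}

One of the oldest readings of a default is probabilistic: a typical bird flies because flying is overwhelmingly likely among birds. \emph{$\epsilon$-semantics} \citep{Adams,GMP} makes this precise with a sequence of probability measures. The conditional $\varphi\to\psi$ holds if $\Pr_n(\psi\mid\varphi)$ tends to 1. \citet{FHK}, from now on FHK, carried this semantics over to first-order logic and drew attention to a striking contrast. They gave a simple axiom system for first-order conditional logic, whereas validity in first-order probability logic \citep{Hal90} is $\Pi^2_1$-complete \citep{AH}.

The price is expressive power. A conditional does not say that color is independent of flying, that one diagnosis is at least as likely as another, or that an adversary guesses a bit with probability negligibly far from $1/2$. How much of probability theory can be put back before axiomatizability is lost?

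We answer this question for a broad class of connectives at once. A \emph{test} is a Boolean combination of conditions ``$f\ge0$'' and ``$f$ is negligible compared to $g$'', where $f$ and $g$ are integer polynomials in the probabilities of finitely many events. The conditional is given by a test, and so is each statement above. Since a sequence can oscillate, a test yields two connectives: one says that the test holds in the limit, and the other that it fails in the limit. When we add a test, we add both.

The lottery paradox, which FHK used to separate the semantics of defaults, shows what is at stake. Consider a lottery with at most one winner, and suppose that we can say it is fair:
\begin{equation}\label{fair}
\forall x\forall y\,(\text{$\Win(x)$ and $\Win(y)$ are eventually equally probable}).
\end{equation}
Using the conditional, we can also say that someone has a real chance:
\begin{equation}\label{chance}
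\exists x\,\neg(\nm{true}\to\neg\Win(x)).
\end{equation}
If there are infinitely many individuals, (\ref{fair}) forces each one's chance to tend to 0. So (\ref{fair}) and (\ref{chance}) together say that the domain is finite, and this rules out a complete axiomatization.

Our first result is that this is the only obstruction, and that it is very hard to avoid. Call a test \emph{coarse} if changing probabilities by bounded factors never changes its outcome. We show that every test that is not coarse, no matter how rarely it notices such a change, can be made to certify that a lottery is nearly fair. Validity is then $\Pi^1_1$-complete. On the other hand, all coarse tests can be expressed by comparing the orders of magnitude of products of probabilities, and we give a complete axiomatization for the resulting logic. It is therefore the largest axiomatizable extension of first-order conditional logic by tests.

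Our second result is that the obstruction depends on allowing arbitrarily slow convergence. To reason about security, \citet{Hal08} required $\Pr_n(\neg\psi\mid\varphi)$ to vanish faster than every inverse polynomial, and showed that this leaves the logic of conditionals unchanged. But now (\ref{fair}) and (\ref{chance}) have an infinite model: let $\Pr_n$ choose the winner uniformly among the first $n$ individuals. We show that under this semantics, or its analogue for any other unbounded rate, the logic of \emph{all} tests has a finitary complete axiomatization. Exact probabilities, products, independence and defaults can then be combined with unrestricted quantification over individuals. It follows that the agreement between the two semantics extends precisely to the coarse tests.

Throughout, vocabularies are relational and there are no quantifiers over numbers. The results hold for subjective conditionals, and for statistical conditionals that bind one variable at a time.

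There have been other routes to axiomatizing first-order probability. \citet{Bacchus} lets probabilities take values in an arbitrary ordered field, and has no notion of negligibility. \citet{JLGS} restrict probability operators to formulas with one free variable. \citet{IRMO} combine numerical and approximate conditional probabilities, but use infinitary rules. Here the measures are real-valued, the number of free variables is unrestricted, and proofs are finite. On the negative side, \citet{AH} and, for Stalnaker's selection functions, \citet{KWW} encode arithmetic in particular languages. We encode arithmetic too; the difficulty is to do so with a connective about which almost nothing is known. Finally, \citet{IIMM} study the line between qualitative and quantitative reasoning in the propositional case, and draw it between addition and multiplication. Our line falls elsewhere. Under $\epsilon$-semantics, multiplying orders of magnitude is harmless, while comparing two probabilities exactly is not.

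We proceed as follows. Section~\ref{tests} introduces tests and rates. Section~\ref{logic} defines the first-order logics and states the classification. Section~\ref{axioms} gives the axiomatizations, and Section~\ref{other} treats the tests that are not coarse. Section~\ref{stat} covers the statistical case, and Section~\ref{disc} discusses the scope of the results. The longer proofs are in the appendix.

\section{Propositional tests}\label{tests}

Fix propositional letters $A_1,\dots,A_k$. A \emph{cell} is one of the $2^k$ conjunctions $\pm A_1\land\dots\land\pm A_k$. A \emph{probability vector} over an ordered field assigns to the cells $s$ nonnegative elements $p_s$ with sum 1. For a propositional formula $\varphi$, the expression $\ell(\varphi)$ denotes the sum of the $p_s$ over the cells that imply $\varphi$. A \emph{term} is a polynomial with integer coefficients in such expressions. A \emph{test} is a Boolean combination of \emph{basic constraints} $f\ge0$ and $f\preceq g$, where $f$ and $g$ are terms.

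We read $f\preceq g$ as ``$f$ is at most of the order of $g$''. To interpret it, let a \emph{valued field} mean a real closed field $K$ with a convex subring $O\ne K$. We write $x\preceq y$ if $|x|\le c|y|$ for some $c\in O$. We write $x\asymp y$ if $x\preceq y$ and $y\preceq x$, and $x\ll y$ if $y\not\preceq x$. A test is \emph{valid} if it holds at every probability vector over every valued field. We use the following result.

\begin{theorem}[\citealp{CD}]\label{cd}
The first-order theory of real closed fields with a proper convex subring is complete and decidable.
\end{theorem}

In particular, validity of tests is decidable. The valued fields that interest us come from sequences. A \emph{rate} is a nondecreasing sequence $\rho=(\rho_n)$ of reals with $\rho_n\ge2$. For a nonprincipal ultrafilter $U$ on the indices, let $K_U$ be the ultrapower of the reals, and let
\[
O=\{x\in K_U: |x|\le\rho^N\text{ for some }N\in\NN\}.
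\]
This is a valued field, since the class of $(\rho_n^n)$ is not in $O$. All bounded rates give the same ring, the finite elements of $K_U$. We call this the \emph{plain} case. From now on, all ultrafilters are nonprincipal.

\begin{definition}
A test $C$ is \emph{coarse} if it has the same truth value at any two probability vectors $p$ and $q$ over a valued field such that $p_s\asymp q_s$ for every cell $s$.
\end{definition}

By Theorem~\ref{cd}, coarseness can be checked in any one valued field, and it is decidable.

A \emph{monomial} is a product of expressions $\ell(\varphi)$. A \emph{magnitude test} is a Boolean combination of constraints $f\preceq g$ between monomials. For example, let $\nul(\varphi)$ abbreviate $\ell(\varphi)\preceq\ell(\nm{false})$, which says that $\ell(\varphi)=0$.

\begin{example}\label{examples}
The test for the conditional,
\[
\nul(A)\lor\ell(A\land\neg B)\ll\ell(A),
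\]
is a magnitude test. So is
\[
\nm{Irr}(A,B,E):\quad \ell(A\land B\land E)\,\ell(E)\asymp\ell(A\land E)\,\ell(B\land E),
\]
which says that, given $E$, learning $B$ does not change the order of magnitude of the probability of $A$. This is the kind of independence used with $\kappa$-rankings \citep{Spohn,GP}. None of the following tests is coarse:
\[
\ell(A)\ge\ell(B),\qquad 2\ell(A)\ge1,\qquad 2\ell(A)-1\ll1,\qquad \ell(A\land B)=\ell(A)\ell(B).
\]
Each takes both truth values at real vectors with positive coordinates.
\end{example}

\begin{proposition}\label{normal}
A test is coarse if and only if it is equivalent, over all valued fields, to a magnitude test. The magnitude test can be found effectively.
\end{proposition}
\begin{proof}
We perturb the vector so that no cancellation occurs in any polynomial of the test. See the appendix.
\end{proof}

\section{First-order subjective logic with tests}\label{logic}

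Let $\Phi$ be a countable relational vocabulary with infinitely many predicate symbols of each arity, including 0. The language $\Lpr$ is obtained from first-order logic with equality by one more formation rule. A \emph{constraint} $C(\varphi_1,\dots,\varphi_k)$ is the result of substituting formulas for the letters of a test $C$; if $\beta$ is a constraint, then $\Box\beta$ is a formula. We read it as ``$\beta$ holds in the limit''. Quantifiers and $\Box$ may be nested freely, and we identify formulas that differ only in the names of bound variables. The sublanguage that uses only magnitude tests is $\Lmag$. We abbreviate
\[
\varphi\to\psi:=\Box\bigl(\nul(\varphi)\lor\ell(\varphi\land\neg\psi)\ll\ell(\varphi)\bigr),
\qquad
\mathsf N\varphi:=\Box\,\nul(\neg\varphi).
\]

The structures are those that FHK use for $\epsilon$-semantics. A structure $M=(D,W,(\Pr_n),\pi)$ has a domain $D$, a set $W$ of worlds, an interpretation $\pi(w)$ of $\Phi$ over $D$ for each world $w$, and a sequence of probability measures on $W$. We assume that the set of worlds satisfying a formula under a valuation is always measurable.

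Fix a rate $\rho$ and a valuation $v$. A constraint holds \emph{along} $U$ if it is true in $K_U$ when each $\ell(\varphi)$ denotes the class of the sequence of probabilities of $\varphi$ under $v$. The first-order clauses are the usual ones, and
\begin{itemize}
\item $(M,w,v)\models\Box\beta$ if $\beta$ holds along every ultrafilter $U$.
\end{itemize}
A formula is \emph{$\rho$-valid} if it is true in every structure, at every world and valuation.

The ultrafilters are only a convenient way to handle Boolean combinations. For instance, $\Box(f\ge0)$ says that $f\ge0$ for all large $n$, and in the plain case $\Box(f\preceq g)$ says that $f=O(g)$. The formula $\varphi\to\psi$ has FHK's meaning when $\rho$ is bounded, and Halpern's when $\rho_n=n+1$. The formula $\mathsf N\varphi$ says that $\varphi$ eventually has probability 1, and is equivalent to $\neg\varphi\to\nm{false}$.

For a set $\CC$ of tests, let $\LL(\CC)$ be the language obtained from first-order logic by adding $\to$ and, for each $C\in\CC$, the connectives $\Box C(\varphi_1,\dots,\varphi_k)$ and $\Box\neg C(\varphi_1,\dots,\varphi_k)$. Thus $\LL(\emptyset)$ is first-order conditional logic. A language is \emph{compact} at a rate if every finitely satisfiable set of its sentences is satisfiable. We can now state the main result.

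\begin{theorem}\label{main}
Let $\CC$ be a finite set of tests and let $\rho$ be a rate.
\begin{enumerate}
\item[(a)] If $\rho$ is unbounded, or if every test in $\CC$ is coarse, then $\LL(\CC)$ is compact and its $\rho$-valid formulas are recursively enumerable.
\item[(b)] Otherwise $\LL(\CC)$ is not compact, and the set of its $\rho$-valid formulas is $\Pi^1_1$-complete.
\end{enumerate}
Moreover, $\LL(\CC)$ has the same valid formulas at all rates if and only if every test in $\CC$ is coarse.
\end{theorem}

We prove the two parts in the next two sections.

\section{Axiomatizing the subjective logics}\label{axioms}

Call a formula \emph{rigid} if it is built from equalities and formulas $\Box\beta$ using Boolean connectives and quantifiers. The truth of a rigid formula does not depend on the world. The system $\AXpr$ has the following axioms and rules.
\begin{itemize}
\item[F.] All substitution instances of valid formulas of first-order logic with equality
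\item[P1.] $\Box\beta$, if $\beta$ is an instance of a valid test
\item[P2.] $\Box(\beta\imp\gamma)\imp(\Box\beta\imp\Box\gamma)$
\item[P3.] $\neg\Box\,\nul(\nm{true})$
\item[Rig.] $\sigma\imp\mathsf N\sigma$, if $\sigma$ is rigid
\item[MP.] From $\varphi$ and $\varphi\imp\psi$ infer $\psi$
\item[Gen.] From $\varphi$ infer $\forall x\varphi$
\item[Nec.] From $\varphi$ infer $\mathsf N\varphi$.
\end{itemize}
Let $\AXmag$ be the restriction of this system to $\Lmag$.

P1 collects the algebraic reasoning into one decidable scheme, in the manner of \citet{FHM}. Rig extends FHK's axioms C5, F6 and F7 to quantified formulas. No axiom takes us from $\forall x\,\mathsf N\varphi$ to $\mathsf N\forall x\varphi$, and none mentions the rate.

\begin{theorem}\label{complete}
$\AXpr$ is sound at every rate. Moreover:
\begin{enumerate}
\item[(a)] At every unbounded rate, each $\AXpr$-consistent set of sentences of $\Lpr$ is satisfiable.
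\item[(b)] At every rate, each $\AXmag$-consistent set of sentences of $\Lmag$ is satisfiable.
\end{enumerate}
In both cases $D$ and $W$ can be taken to be countable, and each $\Pr_n$ to have finite support.
\end{theorem}
\begin{proof}
We first build a domain and enough worlds over it. We then solve larger and larger finite sets of constraints, and string the solutions together. The danger is that the constant hidden in a constraint $f\preceq g$ grows from one solution to the next. An unbounded rate absorbs this growth, provided that we move through the solutions slowly enough. For magnitude tests, we can choose solutions in which the constants do not grow at all. The details are in the appendix.
\end{proof}

Theorem~\ref{main}(a) follows. If $\rho$ is unbounded, we apply Theorem~\ref{complete}(a) to the decidable sublanguage $\LL(\CC)$. If all tests in $\CC$ are coarse, we translate $\LL(\CC)$ into $\Lmag$ by Proposition~\ref{normal} and apply Theorem~\ref{complete}(b). In the latter case, neither the translation nor the axioms depend on the rate, so neither do the valid formulas.

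\begin{example}
FHK close their paper with the problem of irrelevance. In $\Lmag$, assumptions of irrelevance can be stated, and reasoning from them is complete. For instance, P1 and P2 let us derive $\forall x(\nm{Bird}(x)\land\nm{Yellow}(x)\to\nm{Fly}(x))$ from
\[
\forall x(\nm{Bird}(x)\to\nm{Fly}(x))\quad\text{and}\quad
\forall x\,\Box\nm{Irr}(\neg\nm{Fly}(x),\nm{Yellow}(x),\nm{Bird}(x)).
\]
The language $\Lmag$ is strictly more expressive than $\LL(\emptyset)$. In the plain case, take three worlds, two of which have probabilities $n^{-1}$ and $n^{-2}$ for large $n$. Replacing $n^{-2}$ by $n^{-3}$ changes no conditional. It does change whether one probability has the order of the square of the other.
\end{example}

\section{Other tests and the fair lottery}\label{other}

In this section the rate is bounded, and $C$ is a test with $k$ letters that is not coarse. We want to imitate (\ref{fair}). We cannot expect $C$ to define equality or order between probabilities. It need not be monotone, and it may be coarse everywhere except in a region that we have no way to describe. We get around this with an extremal argument.

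A \emph{line} $\lambda$ is given by an ultrafilter $U$, a probability vector $p$ over $K_U$, and distinct cells $a$ and $b$. For $0\le t\le p_a$, let $\lambda(t)$ be the result of moving mass $t$ from $a$ to $b$. We say that $C$ \emph{flips} between $t$ and $t'$ if its truth values at $\lambda(t)$ and $\lambda(t')$ differ. The line \emph{has $r$ alternations} if there are $t_0<\dots<t_r$ such that $C$ flips between each $t_i$ and $t_{i+1}$. It is \emph{sensitive} if $C$ flips between some $t$ and $t+\delta$ with
\[
0<\delta\le t\quad\text{and}\quad t+2\delta\le p_a.
\]

\begin{lemma}\label{lines}
There is a sensitive line. There is a finite bound, depending only on $C$, on the number of alternations of a line.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

Let $r$ be the largest number of alternations of a sensitive line, and let $a$ and $b$ be the cells of a line that attains it. The idea is as follows. If a sensitive line has $r-s$ alternations starting at $t$ and $s+1$ alternations ending at $t'$, then $t<t'$, for otherwise it would have $r+1$. So exhibiting alternations certifies an inequality.

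Take 0-ary predicates $Q_1,\dots,Q_k$, and let $\alpha$ be the cell $a$ written in these predicates. For a formula $\chi$, let
\[
Q_i^\chi:=(\alpha\land\chi\land b_i)\lor(\neg(\alpha\land\chi)\land Q_i),
\]
where $b_i$ is $\nm{true}$ or $\nm{false}$ according to the sign of the $i$th letter in $b$. This moves the worlds in $\alpha\land\chi$ from cell $a$ to cell $b$. Write $C^\chi$ for $C(Q_1^\chi,\dots,Q_k^\chi)$, and put
\[
\nm{Flip}(\chi,\xi):=(\Box C^\chi\land\Box\neg C^\xi)\lor(\Box\neg C^\chi\land\Box C^\xi).
\]
Let $H_1,\dots,H_r,G_1,\dots,G_r$ be atomic formulas with new predicates and arguments $(j,x,y,z)$. Write $\chi^{(i)}$ for $\chi\lor H_1\lor\dots\lor H_i$ and $\xi_{(i)}$ for $\xi\land G_1\land\dots\land G_i$. Define
\[
\nm{Less}(\chi,\xi):=\nm{Flip}(\chi,\xi)\land\bigvee_{s=0}^{r-1}\Bigl(\bigwedge_{i=0}^{r-s-1}\nm{Flip}(\chi^{(i)},\chi^{(i+1)})\land\bigwedge_{i=0}^{s}\nm{Flip}(\xi_{(i)},\xi_{(i+1)})\Bigr).
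\]

We now hold one lottery for each individual $j$. Its entrants are the $x$ with $x<j$, where $<$ is a binary predicate, and $\Win(j,x)$ says that $x$ wins it. An auxiliary event $Z(j)$ places the lottery at a point of the line where $C$ flips. Let $\nm{Fair}(j)$ be the conjunction of
\begin{align}
&\forall x{<}j\ \mathsf N(\Win(j,x)\imp\alpha\land\neg Z(j)),\label{f1}\\
&\forall x,y{<}j\,\bigl(x\ne y\imp\mathsf N\neg(\Win(j,x)\land\Win(j,y))\bigr),\label{f2}\\
&\forall x,y,z{<}j\,\bigl(y\ne z\imp\nm{Less}(Z(j)\lor\Win(j,x),\notag\\
&\hspace{12em}Z(j)\lor\Win(j,y)\lor\Win(j,z))\bigr).\label{f3}
\end{align}
It is meant to say that any two entrants together have a better chance than any one. Let
\[
\nm{Chance}(j):=\exists x{<}j\ \neg\bigl((\exists y\,\Win(j,y))\to\neg\Win(j,x)\bigr).
\]
Finally, let $\theta_C$ say that every $j$ with at least three $<$-predecessors satisfies $\nm{Fair}(j)\land\nm{Chance}(j)$. With $\mathsf N$ expressed by $\to$, this is a sentence of $\LL(\{C\})$.

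\begin{theorem}\label{finite}
Suppose that the rate is bounded and $C$ is not coarse.
\begin{enumerate}
\item[(a)] If $(M,w)\models\theta_C$, then every individual has only finitely many $<$-predecessors at $w$.
\item[(b)] There is a structure $M$ with domain $\NN$ and a world $w_0$, of probability 0 under every $\Pr_n$, such that $<$ is the usual order at $w_0$ and $(M,w_0)\models\theta_C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

For the upper bound we need countable models.

\begin{lemma}\label{countable}
For every $(M,w)$ there is a structure $M'$, with countable domain, countably many worlds including $w$, and finitely supported measures, such that $(M',w)$ satisfies the same sentences of $\Lpr$. If the domain of $M$ is countable, it can be kept, together with $\pi(w)$. At a bounded rate, satisfiability in $\Lpr$ is $\Sigma^1_1$.
\end{lemma}
\begin{proof}
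See the appendix.
\end{proof}

We can now finish the proof of Theorem~\ref{main}. Let $\nm{Ar}$ be the conjunction of the axioms of Robinson arithmetic with $<$, in relational form. In a model of $\nm{Ar}$, every nonstandard element lies above all the standard ones. So by Theorem~\ref{finite}(a), a world that satisfies $\nm{Ar}\land\theta_C$ is a standard model of arithmetic. In Theorem~\ref{finite}(b), the symbols other than $<$ can be interpreted at $w_0$ as we please, since in $\theta_C$ they occur only under $\Box$. Hence a $\Pi^1_1$ sentence $\forall P\,\psi$ of arithmetic is true if and only if $\nm{Ar}\land\theta_C\imp\psi$ is valid. With Lemma~\ref{countable}, this gives $\Pi^1_1$-completeness.

Compactness fails for the set consisting of $\theta_C$, $\exists xP(x)$, and the sentences ``every element of $P$ has at least $n$ predecessors''. This proves part (b). Finally, if some test in $\CC$ is not coarse, the valid formulas at bounded and at unbounded rates differ, since only the latter are recursively enumerable.

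\section{First-order statistical logic with tests}\label{stat}

A statistical conditional such as ``most birds fly'' refers to a measure on individuals. A \emph{statistical structure} is a triple $(D,\pi,(\mu_n))$, where $\pi$ interprets $\Phi$ over $D$ and the $\mu_n$ are probability measures on $D$ for which definable sets are measurable. We replace $\Box$ by operators $\Box_x$ that bind a single variable $x$. In $\Box_x\beta$, the expression $\ell(\varphi)$ refers to the $\mu_n$-measure of the set of values of $x$ that satisfy $\varphi$. The other definitions are as before, and we write $\mathsf N_x$ for the analogue of $\mathsf N$.

The statistical axiom systems consist of F, MP, Gen, the axioms P1--P3 for each $\Box_x$, and
\begin{itemize}
\item[U.] $\forall x\varphi\imp\mathsf N_x\varphi$.
\end{itemize}

\begin{theorem}\label{statthm}
Theorems~\ref{main} and~\ref{complete} hold for the statistical languages in which each operator binds one variable, with these axiom systems.
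\end{theorem}
\begin{proof}
Individuals play the role of worlds. See the appendix.
\end{proof}

\section{Discussion}\label{disc}

Under $\epsilon$-semantics, our results give a precise meaning to ``qualitative''. The tests that can be combined with defaults in an axiomatizable first-order logic are exactly those that ignore constant factors. They also give a reason to prefer a semantics with an unbounded rate. No conditional inference is gained or lost by the change, and all tests become available.

It matters that the rate is not named in the language. If terms could mention $\rho$, then over a linear order the sentence
\[
\forall x\forall y\bigl(x<y\imp\Box(\rho\,\ell(P(y))\le\ell(P(x)))\bigr)\land\forall x\,\Box(1\preceq\ell(P(x)))
\]
would force every element to have finitely many predecessors. It is satisfied over $\NN$ when $\Pr_n(P(j))=\rho_n^{-j}$, so validity would again be $\Pi^1_1$-hard.

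Our lower bound uses both $\Box C$ and $\Box\neg C$, and we do not classify the languages that have only one of them. The distinction vanishes if a structure comes with one fixed ultrafilter along which $\Box$ is evaluated, as in the nonstandard semantics of \citet{LM}. The criterion for axiomatizability is the same there. With the added axiom $\Box\beta\lor\Box\neg\beta$, every constraint holds along all ultrafilters or along none in the structures built for Theorem~\ref{complete}, so the two semantics agree on them. The proof of Theorem~\ref{finite}(a) uses just one ultrafilter, and the structure in part (b) works for each.

We have not treated statistical operators that sample several individuals at once. Nor have we said which assumptions of irrelevance a reasoner should adopt by default. Theorem~\ref{complete} shows that, once such assumptions are stated in $\Lmag$, all their consequences can be derived.

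\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Proposition~\ref{normal}]
Sums and products of nonnegative elements respect $\asymp$, so magnitude tests are coarse.

Conversely, let $C$ be coarse. By Theorem~\ref{cd} we may work in one plain $K_U$. Write the polynomials of $C$ in the variables $p_s$. By multiplying their monomials by powers of $\sum_sp_s$, make them all homogeneous of the same degree $d\ge1$. Now $C$ makes sense at every nonzero nonnegative vector, and is invariant under positive scaling.

The \emph{pattern} of a probability vector $p$ records which degree-$d$ monomials in the $p_s$ vanish, and how these monomials are ordered by $\preceq$. There are finitely many patterns, and each is defined by a magnitude test. It suffices to show that the pattern determines the truth of $C$.

The positive elements of $K_U$ modulo $\asymp$ form an ordered abelian group under multiplication. Write $[x]$ for the class of $x$. The subgroup generated by the classes of the nonzero $p_s$ is finitely generated and torsion-free, hence free. So there is a homomorphism $\tau$ from it to the positive elements with $[\tau(\gamma)]=\gamma$. Fix, independently of $p$, algebraically independent positive reals $u_s$. Let $q_s=u_s\tau([p_s])$, with $q_s=0$ if $p_s=0$. Then $q_s\asymp p_s$ and $\sum_sq_s\asymp1$. By coarseness and scaling, $C$ has the same truth value at $p$ and $q$.

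Let $f=\sum_\mu c_\mu\mu$ be a polynomial of $C$, with distinct monomials $\mu$ and all $c_\mu\ne0$. If every $\mu(p)$ is zero, then $f(q)=0$. Otherwise, let $E$ be the set of $\mu$ for which $\mu(p)$ has the largest class $\gamma$. Then
\[
f(q)=\tau(\gamma)\Bigl(\sum_{\mu\in E}c_\mu\mu(u)+\text{an infinitesimal}\Bigr),
\]
and the sum is a nonzero real that depends only on $f$ and $E$. Thus the pattern determines the sign of $f(q)$, and $f(q)\asymp\mu(p)$ for $\mu\in E$. So the pattern determines the truth at $q$ of every basic constraint of $C$.

To find the magnitude test, enumerate the candidates and decide equivalence by Theorem~\ref{cd}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{complete}]
P1 is sound because $K_U$ is a valued field at every rate. Rig and Nec are sound because the empty set has probability 0. The remaining cases are immediate.

For completeness, we work in either system, with its own language. P1 and P2 give the following rule.
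\begin{quote}
$(*)$ If $\beta_1\land\dots\land\beta_m\imp\gamma$ is an instance of a valid test, then $\Box\beta_1\land\dots\land\Box\beta_m\imp\Box\gamma$ is provable.
\end{quote}
In particular, $\mathsf N(\varphi\imp\psi)\imp(\mathsf N\varphi\imp\mathsf N\psi)$ is provable. Let $\Gamma$ be a consistent set of sentences.

\medskip\noindent\emph{Step 1: the domain and the worlds.}
For each formula $\chi$ of the form $\Box\beta$, with free variables $\bar x$, introduce a predicate $R_\chi(\bar x)$. Let $\Sigma$ be the set of these predicates. Let $\varphi^*$ be the classical formula obtained from $\varphi$ by replacing its outermost $\Box$-subformulas by the corresponding predicates. For a classical formula $\sigma$ over $\Phi\cup\Sigma$, let $\sigma^\circ$ be the result of substituting $\chi$ for each $R_\chi$. Thus $(\varphi^*)^\circ=\varphi$, and $\sigma^\circ$ is rigid if $\sigma$ is a $\Sigma$-formula.

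Let $T$ be the set of classical sentences $\sigma$ such that $\sigma^\circ$ is provable. By F and MP, $T\cup\Gamma^*$ is classically consistent. Let $M_0$ be a countable model of it. By F and Gen, $T$ contains the $\Sigma$-sentences saying that the predicates $R_\chi$ commute with substitution of variables. So we can speak unambiguously of the truth of a formula $\varphi$ with parameters, meaning that of $\varphi^*$.

We build an elementary chain of countable structures $M_0,M_1,\dots$, where $M_{i+1}$ also interprets a new copy $\Phi_{i+1}$ of $\Phi_0=\Phi$. This follows the usual construction of resplendent models \citep{BS}. At stage $i$ we are given $\varphi(\bar x)$ and distinct elements $\bar d$ such that $\mathsf N\neg\varphi(\bar d)$ is false in $M_i$. Let $\Delta$ be the complete $\Sigma$-theory of $M_i$, with names for all its elements.

We claim that $\Delta\cup\{\varphi^*(\bar d)\}$ is consistent. If not, there is a $\Sigma$-formula $\sigma(\bar x)$, true of $\bar d$ in $M_i$, such that $\sigma\imp\neg\varphi^*$ is classically valid. Then $\sigma^\circ\imp\neg\varphi$ is provable by F. So is $\mathsf N\sigma^\circ\imp\mathsf N\neg\varphi$, by Nec and $(*)$, and so is $\sigma^\circ\imp\mathsf N\neg\varphi$, by Rig. Since $M_i\models T$, the formula $\mathsf N\neg\varphi(\bar d)$ is true in $M_i$, a contradiction.

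Robinson's joint consistency theorem \citep{CK} says that two consistent theories have a consistent union if both contain the same complete theory in their common language. Apply it to the elementary diagram of $M_i$ and to $\Delta\cup\{\varphi^*(\bar d)\}$, with $\varphi^*$ written in $\Phi_{i+1}$. Let $M_{i+1}$ be a countable model of the union.

Arrange the stages so that every such pair $(\varphi,\bar d)$ in the union of the chain is treated. Let $D$ be the domain of the union, and let $W=\{w_0,w_1,\dots\}$, where $\pi(w_i)$ is the interpretation of $\Phi_i$. For a formula $\varphi$ with parameters from $D$ and no free variables, let $|\varphi|$ be the set of $w_i$ such that $\varphi^*$, written in $\Phi_i$, holds in the union. Call $\Box\beta$ \emph{accepted} if $(\Box\beta)^*$ holds in the union. We have:
\begin{quote}
$(**)$ $w_0\in|\varphi|$ for all $\varphi\in\Gamma$; and if $|\varphi|=\emptyset$, then $\mathsf N\neg\varphi$ is accepted.
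\end{quote}

\noindent\emph{Step 2: finite solutions.}
From now on, formulas and constraints have parameters from $D$ and no free variables. Enumerate the formulas as $\varphi_1,\varphi_2,\dots$ and the basic constraints as $\eta_1,\eta_2,\dots$. Let $\BB_k$ be the algebra of subsets of $W$ generated by $|\varphi_1|,\dots,|\varphi_k|$. List the accepted formulas as $\Box\beta_1,\Box\beta_2,\dots$. List those that are not accepted as $\Box\gamma_1,\Box\gamma_2,\dots$, with each one occurring infinitely often. The second list is nonempty by P3.

For each $m$, choose $e(m)\ge m$ such that the arguments of $\ell$ in $\eta_1,\dots,\eta_m$, $\beta_1,\dots,\beta_m$ and $\gamma_m$ are among $\varphi_1,\dots,\varphi_{e(m)}$. Treat these formulas as letters. Let $\nu$ be the conjunction of $\nul(s)$ over their cells $s$ with $|s|=\emptyset$. By $(**)$ and $(*)$, $\Box\nu$ is accepted. Since $\Box\gamma_m$ is not, $(*)$ shows that
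\[
\nu\land\beta_1\land\dots\land\beta_m\land\neg\gamma_m
\]
holds at some probability vector $p^m$ over a valued field. By Theorem~\ref{cd}, we can take this field to be a plain ultrapower of the reals. Because of $\nu$, we can view $p^m$ as a probability on $\BB_{e(m)}$.

\medskip\noindent\emph{Step 3: real measures.}
We construct a nondecreasing function $m(n)$ that takes every positive integer value, and real probabilities $\Pr_n$ on $\BB_{e(m(n))}$, such that for every $i$ and every ultrafilter $U$,
\begin{equation}\label{goal}
\eta_i\text{ holds along }U\quad\text{iff}\quad\{n:\eta_i\text{ holds at }p^{m(n)}\}\in U.
\end{equation}
Here $\ell(\varphi)$ is evaluated on $|\varphi|$. We extend $\Pr_n$ to all subsets of $W$ by putting the mass of each atom on one of its worlds.

\emph{Case 1: $\rho$ is unbounded.} Choose $N_m\in\NN$ such that $|f|\le N_m|g|$ at $p^m$ for each constraint $f\preceq g$ among $\eta_1,\dots,\eta_m$ that is true at $p^m$. For each real $B$, the vector $p^m$ solves the following finite system.
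\begin{itemize}
\item Each inequality among $\eta_1,\dots,\eta_m$ has the truth value that it has at $p^m$.
\item $|f|\le N_m|g|$, for each $f\preceq g$ among them that is true at $p^m$.
\item $|f|>B|g|$, for each $f\preceq g$ among them that is false at $p^m$.
\end{itemize}
By {\L}o\'s's theorem, some real probability on $\BB_{e(m)}$ solves it too. Choose $n_1<n_2<\cdots$ with $\rho_{n_m}\ge N_m$. Put $m(n)=m$ for $n_m\le n<n_{m+1}$, and $m(n)=1$ for $n<n_1$. Let $\Pr_n$ be a real solution for $m=m(n)$ and $B=\rho_n^n$.

For an inequality, (\ref{goal}) is clear. If $\eta_i$ is $f\preceq g$, then for all large $n$ we have $|f|\le\rho_n|g|$ under $\Pr_n$ when $\eta_i$ is true at $p^{m(n)}$, and $|f|>\rho_n^n|g|$ when it is false. This gives (\ref{goal}).

\emph{Case 2: $\rho$ is bounded and the language is $\Lmag$.} Put $m(n)=n$. We first replace $p^n$ by a $\kappa$-ranking, using the familiar reading of ranks as exponents \citep{Spohn,GP}. As in the previous proof, the $\asymp$-classes of the nonzero values of $p^n$ generate a free abelian ordered group of finite rank. Let $S$ be the finite set of classes of these values and of the nonzero values at $p^n$ of the monomials in $\eta_1,\dots,\eta_n$.

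There is a homomorphism $h$ from this group to $\mathbb Z$ that strictly reverses the order on $S$. Indeed, Gordan's theorem says that finitely many integer vectors either have a nontrivial nonnegative integer combination equal to zero, or are all made positive by some integer linear functional. The first alternative is impossible for elements strictly below the identity of an ordered group. So apply the theorem to the quotients $\gamma/\gamma'$ with $\gamma<\gamma'$ in $S$.

Let $\kappa_n(A)=h([p^n(A)])$, with $\kappa_n(A)=\infty$ if $p^n(A)=0$. Then $\kappa_n(W)=0$ and $\kappa_n(A\cup A')=\min(\kappa_n(A),\kappa_n(A'))$. Extend $\kappa_n$ to monomials by adding the ranks of the factors. A constraint $f\preceq g$ among $\eta_1,\dots,\eta_n$ holds at $p^n$ if and only if $\kappa_n(f)\ge\kappa_n(g)$.

Define $\Pr_n$ on $\BB_0,\BB_1,\dots,\BB_{e(n)}$ in turn, starting from $\Pr_n(W)=1$. When an atom $A$ splits into $A'$ and $A''$, divide its mass in the ratio $n^{-\kappa_n(A')}:n^{-\kappa_n(A'')}$. Here $n^{-\infty}=0$; an atom of infinite rank has mass 0, as do its parts. The sum of the two weights lies between $n^{-\kappa_n(A)}$ and $2n^{-\kappa_n(A)}$. By induction, each atom $A$ of $\BB_k$ therefore has mass between $2^{-k}n^{-\kappa_n(A)}$ and $n^{-\kappa_n(A)}$. Since $\BB_k$ has at most $2^k$ atoms,
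\[
2^{-k}n^{-\kappa_n(A)}\le{\Pr}_n(A)\le2^kn^{-\kappa_n(A)}\qquad\text{for all }A\in\BB_k\text{ and }n\ge k.
\]
The factor $2^k$ does not depend on $n$. So if $\eta_i$ is $f\preceq g$, there is a constant $c$ with the following property for all large $n$. If $\eta_i$ is true at $p^n$, then $f\le cg$ under $\Pr_n$. If it is false, then $f>0$ and $g\le cf/n$. This gives (\ref{goal}).

\medskip\noindent\emph{Step 4: the truth lemma.}
Equivalence (\ref{goal}) extends to Boolean combinations, since $U$ is an ultrafilter. If $\Box\beta$ is accepted, then $\beta$ holds at $p^m$ for all large $m$, and hence along every $U$. If it is not accepted, then $\beta$ fails at $p^{m(n)}$ for infinitely many $n$, and hence along some $U$.

Let $M=(D,W,(\Pr_n),\pi)$. Induction on formulas shows that $(M,w)\models\varphi$ if and only if $w\in|\varphi|$. The atomic, Boolean and quantifier cases hold by the definition of $|\varphi|$, and we have just verified the case of $\Box$. By $(**)$, $(M,w_0)\models\Gamma$.
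\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lines}]
Since $C$ is not coarse, it has different truth values at some $p$ and $q$ over $K_U$ with $p_s\asymp q_s$ for all $s$. Go from $p$ to $q$ by repeatedly moving mass from a cell that has too much to one that has too little, until one of the two has its final value. This takes finitely many steps, and every coordinate stays between its initial and final values. So we may assume that $q$ is obtained from $p$ by moving mass $d>0$ from one cell $a$ to another cell $b$.

We have $d\le q_b\asymp p_b$ and $d\le p_a\asymp q_a$. Hence $\delta=d/N\le\min(p_b,q_a)$ for some positive integer $N$. Let $\lambda$ be the line from $a$ to $b$ whose base vector is $p$ with all the mass of $b$ moved to $a$. Then $p=\lambda(p_b)$ and $q=\lambda(p_b+d)$. For some $i<N$, the test flips between $t=p_b+i\delta$ and $t+\delta$. We have $\delta\le t$ and $t+2\delta\le p_b+d+q_a=p_a+p_b$, so $\lambda$ is sensitive.

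Now let $e$ bound the degrees of the polynomials in $C$. On a line, they become polynomials in $t$ over a real closed field, so $f\ge0$ alternates at most $2e$ times. On any finite set of points, $f\preceq g$ agrees with $N^2g^2-f^2\ge0$ for all large $N$, so it alternates at most $4e$ times. Every flip of $C$ changes the truth value of one of its basic constraints, which gives the bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{finite}]
(a) Suppose that $(M,w)\models\theta_C$ and $j$ has infinitely many predecessors. By $\nm{Chance}(j)$, there are $x<j$ and an ultrafilter $U$ along which
\begin{equation}\label{big}
\ell(\exists y\,\Win(j,y))\preceq\ell(\Win(j,x)).
\end{equation}
We work in $K_U$. Let $p$ be the vector of probabilities of the cells of $Q_1,\dots,Q_k$, and let $\lambda$ be the line $(U,p,a,b)$. For any $\chi$, the cells of $Q_1^\chi,\dots,Q_k^\chi$ have the vector $\lambda(\ell(\alpha\land\chi))$. So $\nm{Flip}(\chi,\xi)$ implies that $C$ flips between $\ell(\alpha\land\chi)$ and $\ell(\alpha\land\xi)$.

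Put $\zeta=\ell(\alpha\land Z(j))$, and $c_y=\ell(\Win(j,y))$ for $y<j$. By (\ref{f1}) and (\ref{f2}), the two arguments of $\nm{Less}$ in (\ref{f3}) correspond to the points $\zeta+c_x$ and $\zeta+c_y+c_z$ of the line.

The line is sensitive. To see this, take three distinct entrants $y_1,y_2,y_3$ with $c_{y_1}$ least. Put $t=\zeta+c_{y_2}$ and $\delta=c_{y_1}$. By (\ref{f3}) for $(y_2,y_2,y_1)$, the test flips between $t$ and $t+\delta$. Thus $0<\delta\le t$, and $t+2\delta\le\zeta+c_{y_1}+c_{y_2}+c_{y_3}\le p_a$. It follows that $\lambda$ has at most $r$ alternations.

Now take any distinct $y,z<j$. By (\ref{f3}), for some $s$ there are $r-s$ alternations starting at $\zeta+c_x$ and $s+1$ alternations ending at $\zeta+c_y+c_z$. If $c_y+c_z\le c_x$, we could join the two sequences and get at least $r+1$ alternations. Hence $c_x<c_y+c_z$. Adding this over $N$ disjoint pairs of entrants gives $Nc_x<\ell(\exists y\,\Win(j,y))$ for every $N\ge1$. This contradicts (\ref{big}).

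\medskip
(b) Let $\lambda=(U,p,a,b)$ be the sensitive line chosen in Section~\ref{other}. Let $t,\delta$ witness its sensitivity, and let $t_0<\dots<t_r$ witness its alternations. Since it has no more than $r$, the interval $[0,p_a]$ splits into convex sets $I_0<\dots<I_r$ with $t_i\in I_i$, on each of which $C$ is constant.

Fix $j\ge3$ and put $\delta_j=\delta/j$. For some $i<j$, the test flips between $t+i\delta_j$ and $t+(i+1)\delta_j$. Put $\zeta_j=t+(i-1)\delta_j$. Then
\begin{equation}\label{room}
\delta_j>0,\qquad\zeta_j\ge0,\qquad\zeta_j+j\delta_j\le t+2\delta\le p_a.
\end{equation}
We have $\zeta_j+\delta_j\in I_s$ and $\zeta_j+2\delta_j\in I_{s'}$ for some $s<s'$, which may depend on $j$. Thus
\begin{equation}\label{chains}
\zeta_j+\delta_j<t_{s+1}<\dots<t_r\le p_a
\quad\text{and}\quad
\zeta_j+2\delta_j>t_{s'-1}>\dots>t_0\ge0.
\end{equation}
The first sequence supplies $r-s$ flips, and the second supplies $s'\ge s+1$.

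Represent $p,t,\delta,t_0,\dots,t_r$ by real sequences, with each $p(n)$ a probability vector. Consider the countably many sets $\{n:f(n)\ge0\}$ and $\{n:|f(n)|\le N|g(n)|\}$, where $N\in\NN$ and $f$ and $g$ are rational polynomials in these sequences. For each set, either it or its complement is in $U$. By diagonalization, some infinite set of indices is almost contained in all the ones that are in $U$. Pass to this subsequence, which is harmless because the rate is bounded. Now every Boolean combination of conditions $f\ge0$ and $f\preceq g$ has, along every ultrafilter, the truth value that it had along $U$. This applies to (\ref{room}) and (\ref{chains}), and to the value of $C$ at each of the points above, for all $j$ at once.

Let $D=\NN$ and $W=\{w_0\}\cup(\NN\times[0,1])$. Let $\Pr_n$ be Lebesgue measure on the slice $\{n\}\times[0,1]$. On this slice, interpret the $Q_i$ so that their cells are intervals with lengths $p(n)$. For each $j\ge3$, the inequalities (\ref{room}) and (\ref{chains}) hold at all but finitely many $n$. At each $n$ where they hold, choose the following Borel subsets of cell $a$.
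\begin{itemize}
\item Disjoint sets for $Z(j)$ and $\Win(j,0),\dots,\Win(j,j-1)$. The first has measure $\zeta_j(n)$, and each of the others has measure $\delta_j(n)$.
\item For $x,y,z<j$ with $y\ne z$, increasing sets $H_1,\dots,H_{r-s}$ that contain $Z(j)\lor\Win(j,x)$, where $H_i$ has measure $t_{s+i}(n)$.
\item For the same arguments, decreasing subsets $G_1,\dots,G_{s+1}$ of $Z(j)\lor\Win(j,y)\lor\Win(j,z)$, where $G_i$ has measure $t_{s'-i}(n)$.
\end{itemize}
All other predicates and instances are false on the slice. At $w_0$, let $<$ be the usual order. Since $D$ is countable, all definable sets of worlds are Borel.

By construction, (\ref{f1})--(\ref{f3}) hold for each $j\ge3$, with (\ref{f3}) witnessed by the disjunct $s$. Also $\Pr_n(\Win(j,0)\mid\exists y\,\Win(j,y))=1/j$ for all large $n$, so $\nm{Chance}(j)$ holds. Hence $(M,w_0)\models\theta_C$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{countable}]
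Form a classical structure with sorts $D$ and $W$ and, for each formula $\varphi(\bar x)$, the relation $\{(w',\bar d):(M,w')\models\varphi(\bar d)\}$. Take a countable elementary substructure $(D',W')$ that contains $w$, and contains all of $D$ if $D$ is countable. Enumerate the formulas with parameters from $D'$. Every nonempty Boolean combination of their extensions meets $W'$. So there is a finitely supported measure $\Pr'_n$ on $W'$ that agrees with $\Pr_n$ on the first $n$ of these formulas.

By induction, the resulting structure $M'$ agrees with $M$ on all these formulas at all worlds of $W'$. The quantifier case follows from elementarity. The case of $\Box\beta$ holds because the probabilities in $\beta$ are unchanged for all large $n$.

Now let the rate be bounded. The formula $\Box\beta$ fails if and only if some disjunct in a disjunctive normal form of $\neg\beta$ holds along some ultrafilter. Such a disjunct has the form $S\land\bigwedge_if_i\preceq g_i\land\bigwedge_if'_i\ll g'_i$, where $S$ is a conjunction of polynomial inequalities. It holds along some ultrafilter if and only if there is an $N$ such that, for every $N'$, infinitely many $n$ satisfy
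\[
S\ \land\ \bigwedge_i|f_i|\le N|g_i|\ \land\ \bigwedge_iN'|f'_i|<|g'_i|.
\]
(These sets of indices decrease as $N'$ grows, so if they are all infinite, some ultrafilter contains them all.) This condition is arithmetical in a code for the probabilities. A countable structure with finitely supported measures, together with a truth assignment to its formulas at its worlds, can be coded by a set of integers. Correctness of the assignment is then arithmetical. Thus satisfiability is $\Sigma^1_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{statthm}]
Soundness is clear. For completeness, define $T$ as in Step 1 of the proof of Theorem~\ref{complete}, and take a countable model of $T\cup\Gamma^*$ with domain $D$. No chain is needed. By renaming, we may assume that the operator being evaluated binds a fixed variable $x$. For a formula $\varphi(x)$ with parameters, let $|\varphi|$ be the set of elements that satisfy $\varphi^*$. If $|\varphi|=\emptyset$, then $\mathsf N_x\neg\varphi$ is accepted, by axiom U. Steps 2--4 now apply with $W=D$ and with these formulas in place of the closed ones. Theorem~\ref{main}(a) follows as before.

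For the lower bound, give each predicate other than $<$ in $\theta_C$ an extra argument $u$, and replace $\Box$ by $\Box_u$. Recall that these predicates occur only under $\Box$, that $<$ never does, and that $\Box$ is not nested in $\theta_C$. A statistical model of the new sentence yields a subjective model of $\theta_C$ whose worlds are the individuals. So Theorem~\ref{finite}(a) carries over.

Conversely, Theorem~\ref{finite}(b) and Lemma~\ref{countable} give a subjective model with domain $\NN$, the usual order at $w_0$, and countably many worlds. Identifying the worlds with natural numbers gives a statistical model of the new sentence, which can be expanded by arithmetic and by any predicate $P$. The reduction and the failure of compactness follow as in Section~\ref{other}. For the upper bound, the proof of Lemma~\ref{countable} applies with the single sort $D$.
\end{proof}

\end{document}
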